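# AN EXACT CONVERGENCE THRESHOLD FOR SUBSAMPLED NEWTON METHODS WITH SHARED SAMPLES UNDER INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much dependence between the gradient sample and the Hessian sample a subsampled Newton method with predefined step lengths can tolerate. The objective is a mean of $N$ smooth, strongly convex terms with condition number $\kappa$, in arbitrary dimension. Suppose that the terms share a minimizer and that one sample of size $b<N$, drawn without replacement, is used for both derivatives. Then the method converges almost surely, for all such problems and all Robbins–Monro step lengths, if and only if
$$\frac{b(N-1)}{N-b}\ \ge\ \frac{(\kappa-1)(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
Below this threshold the iterates can converge to a nonstationary point. The criterion extends, still exactly, to partly overlapping samples and to damped Hessians. If bounded gradient variance is assumed instead of a common minimizer, we obtain the sharp bound on the lower limit of the gradient norm. The main tool is a sharp Kantorovich-type inequality for the inverse of a sample mean of matrices. Finally, for $N\ge3$, an Armijo line search on the shared sample can diverge in the plane whenever the left-hand side above is at most a small multiple of $\kappa^2$.

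**Key words.** Stochastic optimization, subsampled Newton methods, dependent samples, almost sure convergence, lower bounds.

**AMS subject classifications.** 90C15, 65K05, 62L20.

## 1. Introduction.

This paper concerns the finite-sum problem
$$\min_{\mathbf x\in\mathbb R^n}\ \phi(\mathbf x)=\frac1N\sum_{i=1}^N\phi_i(\mathbf x),\tag{1.1}$$
with smooth, strongly convex terms. A subsampled Newton method estimates the gradient and the Hessian of $\phi$ from random subsets of the terms. It is cheap and common to use the same subset for both. The two estimates are then dependent, and the expected direction need not be a descent direction.

Most convergence analyses exclude this dependence [1, 2]. Di Serafino, Krejić, Krklec Jerinkić and Viola [8] prove almost sure convergence of their Second-Order Stochastic (SOS) method for independent gradient and Hessian noise. They drop independence for LSOS-FS, their line-search method for finite sums, which may compute all its estimates from one sample. Their revised paper [9] assumes conditional independence again, and checks each line-search step on an additional sample. Meng et al. [14] prove linear convergence with constant sample sizes under interpolation, that is, when the terms share a minimizer. Their theory requires independent samples, whereas their experiments use a single one. Byrd et al. [5] draw the Hessian sample from within the gradient sample.

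Less is known about dependent samples. Concentration arguments apply when the samples are large enough to make the estimates accurate [18]. Lapucci and Pucci [13] give a sufficient condition in terms of the covariance between direction and gradient. For natural gradient methods, Goldshlager, Hu and Lin [11] handle the coupling by replacing uniform sampling with squared volume sampling. Corrections for the coupling are studied in [15], and the different bias caused by matrix inversion in [7, 16].

The closest negative result that we know is due to Chung et al. [6]. They show that stochastic Newton iterates may converge to the wrong point on an inconsistent least-squares problem. This effect disappears for consistent problems. Indeed, if strongly convex quadratics share a minimizer, every same-sample Newton step points exactly at it. None of these works gives a necessary and sufficient sample size.

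**Our contribution.** We find how far the independence assumption in [8, Corollary 3.5] can be relaxed. For two uniform samples with any permutation-invariant coupling, and any fixed damping, we define explicit numbers $\chi$ and $\Theta$ in (2.3). All worst cases are taken over arbitrary dimension, and the extremal examples have $n=N$.

- Under interpolation, SOS converges almost surely for all problems and gain sequences if and only if $\Theta\le1$ (Corollary 5.6). For an undamped shared sample this is the condition in the abstract, whose right-hand side is asymptotic to $\kappa^{3/2}/4$. For sample size one it reads $\kappa\le3+2\sqrt2$.
- Under interpolation, small constant steps give linear convergence if $\Theta<1$ (Theorem 4.2). If $\Theta>1$, then for every bounded, nonsummable, predefined step sequence there is a problem on which the expected error tends to infinity (Theorem 5.5).
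- If the gradient variance is at most $\bar\sigma^2$, as assumed in [8], then $\liminf_k\|\nabla\phi(\mathbf x_k)\|\le\chi\bar\sigma$ almost surely. The constant $\chi$ is optimal (Theorems 4.3 and 5.4).

We also show that the line search of LSOS-FS is no remedy, even under interpolation (Theorem 6.1).

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{var}(\mathbf z)=\mathbb E\|\mathbf z-\mathbb E\mathbf z\|^2$. For vectors or matrices $Y_1,\dots,Y_N$ and a set $S$ of indices, $Y_S=|S|^{-1}\sum_{i\in S}Y_i$. We write $\mathbf g_i=\nabla\phi_i$ and $B_i=\nabla^2\phi_i$, and let $\mathbf x_*$ be the minimizer of $\phi$. We use "a.s." for "almost surely".

**Outline of the paper.** Section 2 states the algorithm and the assumptions. Section 3 proves the matrix inequality, and section 4 derives the convergence results. Section 5 constructs matching examples. Section 6 treats the line search, and section 7 concludes.

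## 2. Preliminaries.

ASSUMPTION 2.1. *Each $\phi_i$ is twice continuously differentiable, with $\mu I\preceq B_i(\mathbf x)\preceq LI$ for all $\mathbf x$, where $0<\mu<L$.*

We study the following instance of the SOS method of [8], with an optional damping parameter $\gamma$.

**Algorithm 2.1** SOS with subsampled derivatives

1. given $\mathbf x_0\in\mathbb R^n$, $\gamma\ge0$ and deterministic step lengths $\alpha_k>0$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;draw a gradient sample $S_k$ and a Hessian sample $T_k$
4. &emsp;compute $\mathbf d_k=-(B_{T_k}(\mathbf x_k)+\gamma\mu I)^{-1}\mathbf g_{S_k}(\mathbf x_k)$
5. &emsp;set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$
6. **end for**

We call $\{\alpha_k\}$ a *gain sequence* if $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Dividing all terms by $\mu$ does not change the iterates. We therefore take $\mu=1$ and $L=\kappa$, and put $K=\kappa-1$.

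ASSUMPTION 2.2. *The pairs $(S_k,T_k)$ are independent copies of a pair $(S,T)$ of subsets of $\{1,\dots,N\}$, of fixed sizes $|S|=b\ge1$ and $|T|=m$, with $1\le m<N$. The law of $(S,T)$ is invariant under permutations of the indices.*

Assumptions 2.1 and 2.2 hold throughout. The next one is used only where stated.

ASSUMPTION 2.3 (interpolation). *$\mathbf g_i(\mathbf x_*)=\mathbf 0$ for all $i$.*

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and let $\mathbf d(\mathbf x)$ be the random direction at $\mathbf x$. Define
$$\sigma(\mathbf x)^2=\frac1N\sum_{i=1}^N\|\mathbf g_i(\mathbf x)-\nabla\phi(\mathbf x)\|^2,\qquad \tau_j=\frac{N-j}{j(N-1)},\qquad\tau=\tau_m .$$
The variance formula for sampling without replacement gives
$$\operatorname{var}(\mathbf g_S)=\tau_b\sigma^2,\qquad\operatorname{var}(\mathbf g_T)=\tau\sigma^2.\tag{2.1}$$

Let $o=\mathbb E|S\cap T|$. Given $T$, an index in $T$ belongs to $S$ with probability $o/m$, and any other index does so with probability $(b-o)/(N-m)$. Hence, for any $Y_1,\dots,Y_N$ with mean $\bar Y$,
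$$\mathbb E(Y_S\,|\,T)=\bar Y+\rho\,(Y_T-\bar Y),\qquad \rho=\frac{No-bm}{b(N-m)}\le1.\tag{2.2}$$
Independent samples have $\rho=0$, and $S=T$ gives $\rho=1$. Our results are expressed through
$$h(a)=\frac{a}{2\sqrt{1+a}},\qquad \chi=|\rho|\;h\Big(\frac{\tau K}{1+\gamma}\Big),\qquad\Theta=\chi\,h(K).\tag{2.3}$$

We use the Robbins–Siegmund theorem [17].

THEOREM 2.4. *Let $U_k,a_k,c_k,\Delta_k\ge0$ be $\mathcal F_k$-measurable, with $\sum_k(a_k+c_k)<\infty$ a.s. and*
$$\mathbb E(U_{k+1}|\mathcal F_k)\le(1+a_k)U_k+c_k-\Delta_k .$$
*Then a.s. $U_k$ has a finite limit and $\sum_k\Delta_k<\infty$.*

## 3. A Kantorovich inequality for sample means.

For $m=1$ the next theorem is a form of the Kantorovich inequality [12]. Its proof for $m\ge2$ removes one element from the sample, as in the arguments of Efron and Stein [10] and of Bousquet and Elisseeff [3]. For an exact threshold, this must be done without losing any constant.

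THEOREM 3.1. *Let $B_1,\dots,B_N$ be symmetric, with $I\preceq B_i\preceq(1+a)I$. Let $\mathbf v$ be a unit vector, $\mathbf z=B_T^{-1}\mathbf v$ and $\omega=\mathbb E(\mathbf v^\top\mathbf z)$. Then*
$$\sqrt{\tau\operatorname{var}(\mathbf z)}\le h(\tau a)\,\omega.\tag{3.1}$$

*Proof.* Choose $\iota$ uniformly in $T$, and put $R=T\setminus\{\iota\}$ and $\mathbf r=B_\iota\mathbf z-\mathbf v$. Then $\mathbb E(\mathbf r|T)=\mathbf 0$. We first show that
$$(1-\tau)\operatorname{var}(\mathbf z)\le\tau\,\mathbb E\|\mathbf r\|^2.\tag{3.2}$$
This is trivial for $m=1$, when $\tau=1$, so let $m\ge2$.

Consider the self-adjoint operator $Qf=\mathbb E(\mathbb E(f|R)\,|\,T)$ on functions of $T$. It equals $(mI+W)/(m(N-m+1))$, where $W$ is the adjacency matrix of the Johnson graph on $m$-subsets. The eigenvalues of $W$ are $(m-j)(N-m-j)-j$ for $0\le j\le\min\{m,N-m\}$, and $j=0$ corresponds to the constants only [4, Theorem 9.1.2]. Thus, on functions of mean zero, the spectrum of $Q$ lies in $[0,\lambda]$, where
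$$\lambda=\frac{(m-1)(N-m)}{m(N-m+1)},\qquad1-\lambda=\frac N{m(N-m+1)}.$$
Let $\hat{\mathbf z}=\mathbb E(\mathbf z|R)$ and $\mathcal E=\mathbb E\|\mathbf z-\hat{\mathbf z}\|^2=\mathbb E(\mathbf z^\top(I-Q)\mathbf z)$, with $Q$ acting on each coordinate. Since $Q\mathbf z=\mathbb E(\hat{\mathbf z}|T)$, the spectral bound gives
$$(1-\lambda)\operatorname{var}(\mathbf z)\le\mathcal E,\qquad\mathbb E\|\hat{\mathbf z}-Q\mathbf z\|^2=\mathbb E(\mathbf z^\top Q(I-Q)\mathbf z)\le\lambda\mathcal E.\tag{3.3}$$

The matrix $C=\sum_{i\in R}B_i$ depends only on $R$. It satisfies $C\succeq(m-1)I$ and $C\mathbf z=(m-1)\mathbf v-\mathbf r$. Moreover, $\mathbf z-\hat{\mathbf z}$ is orthogonal in $L^2$ to all functions of $R$, and $\mathbf r$ is orthogonal to all functions of $T$. Therefore
$$\begin{aligned}(m-1)\mathcal E&\le\mathbb E\big((\mathbf z-\hat{\mathbf z})^\top C(\mathbf z-\hat{\mathbf z})\big)=-\mathbb E\big((\mathbf z-\hat{\mathbf z})^\top\mathbf r\big)\\&=\mathbb E\big((\hat{\mathbf z}-Q\mathbf z)^\top\mathbf r\big)\le\big(\lambda\,\mathcal E\;\mathbb E\|\mathbf r\|^2\big)^{1/2}.\end{aligned}$$
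Together with (3.3) this proves (3.2), because
$$\frac{\lambda}{(1-\lambda)(m-1)^2}=\frac{N-m}{N(m-1)}=\frac{\tau}{1-\tau}.$$

Next, we have $B_\iota^2\preceq(2+a)B_\iota-(1+a)I$, $\mathbb E(\mathbf z^\top B_\iota\mathbf z)=\omega$ and $\mathbb E\|\mathbf z\|^2\ge\omega^2+\operatorname{var}(\mathbf z)$. Hence
$$\mathbb E\|\mathbf r\|^2=\mathbb E\|B_\iota\mathbf z\|^2-1\le\big((1+a)\omega-1\big)(1-\omega)-(1+a)\operatorname{var}(\mathbf z).$$
The two factors of the product have sum $a\omega$, so the product is at most $a^2\omega^2/4$. Substitution in (3.2) gives $(1+\tau a)\operatorname{var}(\mathbf z)\le\tau a^2\omega^2/4$, which is (3.1). ∎

We apply this to the expected rate of descent, $D(\mathbf x)=-\nabla\phi(\mathbf x)^\top\mathbb E\,\mathbf d(\mathbf x)$.

COROLLARY 3.2. *Let $\mathbf g=\nabla\phi(\mathbf x)\ne\mathbf 0$, $\mathbf v=\mathbf g/\|\mathbf g\|$ and $\omega=\mathbb E(\mathbf v^\top(B_T(\mathbf x)+\gamma I)^{-1}\mathbf v)$. Then $\omega\ge1/(\kappa+\gamma)$ and*
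$$D(\mathbf x)\ge\omega\,\|\mathbf g\|\,\big(\|\mathbf g\|-\chi\,\sigma(\mathbf x)\big).\tag{3.4}$$

*Proof.* The bound on $\omega$ follows from Assumption 2.1. Put $\mathbf z=(B_T+\gamma I)^{-1}\mathbf v$. By (2.2), the Cauchy–Schwarz inequality and (2.1),
$$\frac{D(\mathbf x)}{\|\mathbf g\|}=\omega\|\mathbf g\|+\rho\,\mathbb E\big((\mathbf z-\mathbb E\mathbf z)^\top(\mathbf g_T-\mathbf g)\big)\ge\omega\|\mathbf g\|-|\rho|\,\sigma\sqrt{\tau\operatorname{var}(\mathbf z)}.$$
Apply Theorem 3.1 to the matrices $(B_i+\gamma I)/(1+\gamma)$, with $a=K/(1+\gamma)$. ∎

The next lemma is needed for the boundary case $\Theta=1$, and again for the examples.

LEMMA 3.3. *Let $B_1,\dots,B_N$ be symmetric positive definite, and let $\mathbf v$ be a unit eigenvector of their mean. Then $\mathbf v^\top\mathbb E\big((B_T+\gamma I)^{-1}B_S\big)\mathbf v>0$.*

*Proof.* Let $c$ be the eigenvalue and $\omega=\mathbb E(\mathbf v^\top(B_T+\gamma I)^{-1}\mathbf v)$. By (2.2), the quantity equals $(1-\rho)c\omega+\rho(1-\gamma\omega)$. For $0\le\rho\le1$ this is a convex combination of positive numbers. For $\rho<0$ it equals $c\omega+|\rho|((c+\gamma)\omega-1)$, and $\omega\ge1/(c+\gamma)$ by Jensen's inequality. ∎

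## 4. Convergence theory of Algorithm SOS.

Under Assumption 2.1, interpolation is known to imply a strong growth condition, see [13, 14]. We need the best constant and the case of equality.

LEMMA 4.1. *Under Assumption 2.3, $\sigma(\mathbf x)\le h(K)\|\nabla\phi(\mathbf x)\|$. If equality holds at $\mathbf x\ne\mathbf x_*$, then $\mathbf g_i(\mathbf x)=B_i(\mathbf x)(\mathbf x-\mathbf x_*)$ for all $i$, and $\nabla\phi(\mathbf x)$ is a positive multiple of $\mathbf x-\mathbf x_*$.*

*Proof.* Take $\mathbf x_*=\mathbf 0$, so that $\mathbf g_i(\mathbf x)=\int_0^1B_i(s\mathbf x)\mathbf x\,ds$. Jensen's inequality and $B_i^2\preceq(\kappa+1)B_i-\kappa I$ give
$$\|\mathbf g_i\|^2\le\int_0^1\|B_i(s\mathbf x)\mathbf x\|^2ds\le(\kappa+1)\mathbf x^\top\mathbf g_i-\kappa\|\mathbf x\|^2 .$$
Average over $i$ and put $\mathbf g=\nabla\phi(\mathbf x)$. Then
$$\|\mathbf g\|^2+\sigma^2\le(\kappa+1)\|\mathbf x\|\|\mathbf g\|-\kappa\|\mathbf x\|^2\le\frac{(\kappa+1)^2}{4\kappa}\|\mathbf g\|^2=(1+h(K)^2)\|\mathbf g\|^2 .$$
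Equality forces $\mathbf x^\top\mathbf g=\|\mathbf x\|\|\mathbf g\|$. It also forces each continuous function $s\mapsto B_i(s\mathbf x)\mathbf x$ to be constant on $[0,1]$. ∎

Put $U_k=\phi(\mathbf x_k)-\phi(\mathbf x_*)$, and recall that $2U_k\le\|\nabla\phi(\mathbf x_k)\|^2\le2\kappa U_k$. Since $\|\mathbf d\|\le\|\mathbf g_S\|$, the descent lemma and (2.1) give
$$\mathbb E(U_{k+1}|\mathcal F_k)\le U_k-\alpha_kD(\mathbf x_k)+\frac\kappa2\alpha_k^2\big(\|\nabla\phi(\mathbf x_k)\|^2+\tau_b\,\sigma(\mathbf x_k)^2\big).\tag{4.1}$$

THEOREM 4.2. *Let Assumption 2.3 hold.*

*(i) If $\Theta\le1$, then $\mathbf x_k\to\mathbf x_*$ a.s. for every gain sequence and every $\mathbf x_0$.*

*(ii) If $\Theta<1$ and $\alpha_k=\alpha\le(1-\Theta)/\big(\kappa(\kappa+\gamma)(1+\tau_bh(K)^2)\big)$, then*
$$\mathbb E\,U_{k+1}\le\Big(1-\frac{\alpha(1-\Theta)}{\kappa+\gamma}\Big)\mathbb E\,U_k .$$

*Proof.* (i) We claim that $D(\mathbf x)>0$ for $\mathbf x\ne\mathbf x_*$. This follows from (3.4) if $\chi\sigma(\mathbf x)<\|\nabla\phi(\mathbf x)\|$. Otherwise $\Theta\le1$ forces equality in Lemma 4.1. With $\mathbf u=\mathbf x-\mathbf x_*$, we then have $\mathbf g_S=B_S\mathbf u$ and $\nabla\phi(\mathbf x)=\nabla^2\phi(\mathbf x)\mathbf u=c\mathbf u$ for some $c>0$. Thus
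$$D(\mathbf x)=c\,\mathbf u^\top\mathbb E\big((B_T+\gamma I)^{-1}B_S\big)\mathbf u,$$
which is positive by Lemma 3.3.

By Lemma 4.1, the last term of (4.1) is at most $\kappa^3\alpha_k^2U_k$. Theorem 2.4 shows that a.s. $U_k$ converges and $\sum_k\alpha_kD(\mathbf x_k)<\infty$. If the limit were positive, the iterates would eventually stay in a compact set not containing $\mathbf x_*$. The continuous function $D$ has a positive minimum there, which contradicts $\sum_k\alpha_k=\infty$.

(ii) By (3.4) and Lemma 4.1, $D\ge(1-\Theta)\|\nabla\phi\|^2/(\kappa+\gamma)$. For the stated $\alpha$, the right-hand side of (4.1) is therefore at most
$$U_k-\frac{\alpha(1-\Theta)}{2(\kappa+\gamma)}\|\nabla\phi(\mathbf x_k)\|^2 .$$
Use $\|\nabla\phi(\mathbf x_k)\|^2\ge2U_k$ and take expectations. ∎

We now replace interpolation by the bounded variance assumed in [8].

THEOREM 4.3. *Suppose that $\sigma(\mathbf x)\le\bar\sigma$ for all $\mathbf x$. Then, for every gain sequence and every $\mathbf x_0$,*
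$$\liminf_{k\to\infty}\|\nabla\phi(\mathbf x_k)\|\le\chi\bar\sigma\quad\text{a.s.}$$

*Proof.* Fix $k_0$ and $\varepsilon>0$. Let $\vartheta$ be the first $k\ge k_0$ with $\|\nabla\phi(\mathbf x_k)\|\le\chi\bar\sigma+\varepsilon$. For $k_0\le k<\vartheta$, (3.4) and (4.1) give
$$\mathbb E(U_{k+1}|\mathcal F_k)\le(1+\kappa^2\alpha_k^2)U_k+\frac\kappa2\bar\sigma^2\alpha_k^2-\frac{\varepsilon^2\alpha_k}{\kappa+\gamma}.$$
Theorem 2.4, applied to the process stopped at $\vartheta$, yields $\sum_{k_0\le k<\vartheta}\alpha_k<\infty$. Hence $\vartheta<\infty$ a.s. Since $k_0$ and $\varepsilon$ are arbitrary, the claim follows. ∎

## 5. Sharpness of the convergence theory.

We work in $\mathbb R^N$. Let $\mathbf e=N^{-1/2}(1,\dots,1)^\top$, and let $\mathbf w_i$ be the normalized projection of the $i$th coordinate vector onto $\mathbf e^\perp$. Then $\sum_i\mathbf w_i=\mathbf 0$ and $\mathbf w_i^\top\mathbf w_j=-1/(N-1)$ for $i\ne j$. Consequently
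$$\mathbf w_i^\top\mathbf w_T=\|\mathbf w_T\|^2=\tau\qquad(i\in T).\tag{5.1}$$
The matrices
$$M_i(p)=I+\frac K{1+p^2}(\mathbf e+p\mathbf w_i)(\mathbf e+p\mathbf w_i)^\top$$
have eigenvalues $1$ and $\kappa$. Assume that $\rho\ne0$, and define
$$K'=\frac K{1+\gamma},\qquad p=\frac{\operatorname{sign}\rho}{\sqrt{1+\tau K'}},\qquad H_i=M_i(p),\qquad A_i=M_i(\sqrt\kappa).$$
Direct calculation gives
$$A_i\mathbf e=\frac{2\kappa}{\kappa+1}\big(\mathbf e+h(K)\mathbf w_i\big).\tag{5.2}$$
The next lemma says that Hessians $H_i$ and gradients $\mathbf e+\sigma\mathbf w_i$ give equality in (3.4).

LEMMA 5.1. *Let $\omega=\mathbb E(\mathbf e^\top(H_T+\gamma I)^{-1}\mathbf e)$. For every $\sigma\ge0$,*
$$\mathbf e^\top\mathbb E\big((H_T+\gamma I)^{-1}(\mathbf e+\sigma\mathbf w_S)\big)=\omega\,(1-\chi\sigma).$$

*Proof.* By (5.1), the plane with orthonormal basis $\mathbf e,\ \mathbf w_T/\sqrt\tau$ is invariant under $H_T$. In this basis, $(H_T+\gamma I)/(1+\gamma)$ has the matrix
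$$C=I+\frac{K'}{1+p^2}\begin{pmatrix}1&p\sqrt\tau\\p\sqrt\tau&p^2\tau\end{pmatrix},$$
which does not depend on $T$. The choice of $p$ gives
$$\frac{C_{12}}{C_{22}}=\frac{K'p\sqrt\tau}{1+p^2(1+\tau K')}=\frac{K'p\sqrt\tau}2 .$$
By (2.2), $\mathbb E(\mathbf e+\sigma\mathbf w_S|T)$ has coordinates $(1,\rho\sigma\sqrt\tau)$. The first coordinate of its image under $C^{-1}$ is
$$\frac{C_{22}}{\det C}\Big(1-\frac{\rho\sigma\tau K'p}2\Big)=(1+\gamma)\,\omega\,(1-\chi\sigma).\qquad∎$$

To realize these data by functions, we change Hessians at chosen points while keeping the values and gradients there. We use a standard logarithmic cutoff.

LEMMA 5.2. *Let $q$ be a quadratic function with Hessian $A$, and let $X\subset\mathbb R^n$ have finitely many points in each bounded set. Let symmetric matrices $H(\mathbf y)$, $\mathbf y\in X$, be given. Suppose that $A$ and all $H(\mathbf y)$ have spectra in $(1,\kappa)$. For every $\varepsilon>0$ there is $\psi\in C^\infty(\mathbb R^n)$ such that $I\preceq\nabla^2\psi\preceq\kappa I$ and*
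$$\psi(\mathbf x)=q(\mathbf x)+\tfrac12(\mathbf x-\mathbf y)^\top(H(\mathbf y)-A)(\mathbf x-\mathbf y)\quad\text{near each }\mathbf y\in X.$$
*Moreover, $\|\nabla\psi-\nabla q\|\le\varepsilon$ everywhere, and $\psi=q$ outside the $\varepsilon$-neighborhood of $X$.*

*Proof.* Choose disjoint closed balls centered at the points of $X$, with radii $r_{\mathbf y}\le\varepsilon/\kappa$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. In the ball around $\mathbf y$, put $\mathbf u=\mathbf x-\mathbf y$ and add to $q$ the function
$$\tfrac12\,\Phi(\mathbf u)\,\mathbf u^\top(H(\mathbf y)-A)\mathbf u,\qquad\Phi(\mathbf u)=\varphi\big(\delta\log(\|\mathbf u\|/r_{\mathbf y})\big),\quad\Phi(\mathbf 0)=1.$$
For $0<\delta<1$ we have $\|\nabla\Phi\|=O(\delta/\|\mathbf u\|)$ and $\|\nabla^2\Phi\|=O(\delta/\|\mathbf u\|^2)$. The new Hessian is thus $(1-\Phi)A+\Phi H(\mathbf y)+O(\delta)$, uniformly in the ball. Its spectrum lies in $[1,\kappa]$ if $\delta=\delta_{\mathbf y}$ is small enough. Finally, $\nabla\psi-\nabla q$ is $\kappa$-Lipschitz and vanishes at $\mathbf y$, which gives the gradient bound. ∎

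To move the spectra into $(1,\kappa)$, let $\bar c=(\kappa+1)/2$ and set
$$A_i^\theta=(1-\theta)A_i+\theta\bar cI,\qquad H_i^\theta=(1-\theta)H_i+\theta\bar cI,\qquad0\le\theta\le1.$$
A permutation of the coordinates permutes the $\mathbf w_i$, the $A_i^\theta$ and the $H_i^\theta$ in the same way. By Assumption 2.2, the matrices
$$G_\theta=\mathbb E\big((H_T^\theta+\gamma I)^{-1}A_S^\theta\big),\qquad J_\theta=\mathbb E\big((H_T^\theta+\gamma I)^{-1}H_S^\theta\big),\qquad\mathbb E\,H_T^\theta$$
commute with all permutation matrices. Each is therefore a linear combination of $I$ and $\mathbf e\mathbf e^\top$. Lemma 3.3, applied to $\mathbf e$ and to a unit vector in $\mathbf e^\perp$, gives $J_\theta\succ0$.

Write $G_\theta\mathbf e=\nu(\theta)\mathbf e$. The function $\nu$ is continuous, and $\nu(1)=\bar c/(\bar c+\gamma)$. By (5.2) and Lemma 5.1,
$$\nu(0)<0<\nu(1)\qquad\text{if }\Theta>1.\tag{5.3}$$

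Call $\bar{\mathbf x}$ *attracting* if there is a constant $C$ such that, for every gain sequence and every $\mathbf x_0$,
$$\mathbb P(\mathbf x_k\to\bar{\mathbf x})\ge1-C\Big(\|\mathbf x_0-\bar{\mathbf x}\|^2+\sum_k\alpha_k^2\Big).$$

LEMMA 5.3. *If $B_i=H_i^\theta$ near $\mathbf e$ for all $i$, and $\mathbb E\,\mathbf d(\mathbf e)=\mathbf 0$, then $\mathbf e$ is attracting.*

*Proof.* There are $r,M>0$ such that $\mathbb E\,\mathbf d(\mathbf e+\mathbf u)=-J_\theta\mathbf u$ and $\|\mathbf d(\mathbf e+\mathbf u)\|^2\le M$ whenever $\|\mathbf u\|<r$. Let $\mathbf u_k=\mathbf x_k-\mathbf e$, and let $\vartheta$ be the first $k$ with $\|\mathbf u_k\|\ge r$. For $k<\vartheta$,
$$\mathbb E(\|\mathbf u_{k+1}\|^2|\mathcal F_k)\le\|\mathbf u_k\|^2-2\alpha_k\mathbf u_k^\top J_\theta\mathbf u_k+M\alpha_k^2 .$$
Thus $\|\mathbf u_{\min\{k,\vartheta\}}\|^2+M\sum_{l\ge k}\alpha_l^2$ is a nonnegative supermartingale. The maximal inequality gives
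$$\mathbb P(\vartheta<\infty)\le r^{-2}\Big(\|\mathbf u_0\|^2+M\sum_k\alpha_k^2\Big).$$
Now apply Theorem 2.4 to the stopped process. Almost surely on $\{\vartheta=\infty\}$, the sequence $\|\mathbf u_k\|$ converges and $\sum_k\alpha_k\|\mathbf u_k\|^2<\infty$. Hence $\mathbf u_k\to\mathbf 0$ there. ∎

THEOREM 5.4. *There are problems in $\mathbb R^N$, with $C^\infty$ terms satisfying Assumption 2.1, that have the following properties.*

*(i) If $\Theta>1$: Assumption 2.3 holds, and some point $\bar{\mathbf x}\ne\mathbf x_*$ is attracting.*

*(ii) If $0<\chi'<\chi$: the number $\bar\sigma=\sup_{\mathbf x}\sigma(\mathbf x)$ is finite, and some attracting point satisfies $\|\nabla\phi(\bar{\mathbf x})\|>\chi'\bar\sigma$.*

*Proof.* (i) By (5.3), choose $\theta\in(0,1)$ with $\nu(\theta)=0$. Obtain $\phi_i$ from Lemma 5.2 with $q(\mathbf x)=\frac12\mathbf x^\top A_i^\theta\mathbf x$, $X=\{\mathbf e\}$, $H(\mathbf e)=H_i^\theta$ and $\varepsilon<1$. All terms are minimized at $\mathbf 0$, and $\mathbb E\,\mathbf d(\mathbf e)=-G_\theta\mathbf e=\mathbf 0$. Lemma 5.3 applies.

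(ii) By symmetry, $\mathbb E((H_T^\theta+\gamma I)^{-1}(\mathbf e+\sigma\mathbf w_S))$ is a multiple of $\mathbf e$. It is affine in $\sigma$, with coefficients continuous in $\theta$. By Lemma 5.1, for small $\theta>0$ it vanishes at a value $\sigma_\theta$, and $\sigma_\theta\to1/\chi$ as $\theta\to0$. Use Lemma 5.2 as before, now with
$$q(\mathbf x)=\tfrac{\bar c}2\|\mathbf x-\mathbf e\|^2+(\mathbf e+\sigma_\theta\mathbf w_i)^\top\mathbf x .$$
Then $\mathbf e$ is attracting, $\|\nabla\phi(\mathbf e)\|=1$ and $\bar\sigma\le\sigma_\theta+\varepsilon$. Take $\theta$ and $\varepsilon$ small. ∎

Theorem 5.4(i) gives one problem that defeats all sufficiently small gain sequences. If the problem may depend on the step lengths, larger and constant steps fail as well.

THEOREM 5.5. *Let $\Theta>1$, and let $\{\alpha_k\}$ be bounded, with $\sum_k\alpha_k=\infty$. There are a $C^\infty$ problem in $\mathbb R^N$ satisfying Assumptions 2.1 and 2.3, a starting point, and $c_1,c_2>0$ such that*
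$$\mathbb E\|\mathbf x_k-\mathbf x_*\|\ge c_1\exp\Big(c_2\sum_{l<k}\alpha_l\Big)\quad\text{for all }k.$$

*Proof.* Choose $\theta\in(0,1)$ with $\nu=\nu(\theta)<0$, and consider the auxiliary sequence
$$\mathbf y_0=\mathbf e,\qquad\mathbf y_{k+1}=\mathbf y_k-\alpha_k(H_{T_k}^\theta+\gamma I)^{-1}A_{S_k}^\theta\mathbf y_k .$$
Since $G_\theta$ is symmetric, $\xi_k=\mathbf e^\top\mathbf y_k$ satisfies $\mathbb E(\xi_{k+1}|\mathcal F_k)=(1+|\nu|\alpha_k)\xi_k$.

Put $\ell=3/|\nu|+\sup_k\alpha_k$. Choose $0=k_0<k_1<\cdots$ so that the step lengths in each block $k_j\le k<k_{j+1}$ have a sum in $[3/|\nu|,\ell]$. Then
$$\mathbb E\big(|\xi_{k_{j+1}}|\;\big|\;\mathcal F_{k_j}\big)\ge4|\xi_{k_j}| .$$
Let $\Omega_j$ be the event that $|\xi_{k_{l+1}}|\ge2|\xi_{k_l}|$ for all $l<j$. Outcomes on which block $j$ fails to double $|\xi|$ contribute at most $2|\xi_{k_j}|$ to the conditional expectation above. By induction,
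$$\mathbb E\big(|\xi_{k_j}|\,\mathbf 1_{\Omega_j}\big)\ge2^j.\tag{5.4}$$

Let $X_j$ be the finite set of values taken on $\Omega_{j+1}$ by $\mathbf y_k$, $k_j\le k<k_{j+1}$. Because $\|\mathbf y_{k+1}\|\le(1+\kappa\alpha_k)\|\mathbf y_k\|$, all points of $X_j$ have norm at least $2^{j+1}\exp(-\kappa\ell)$. Hence $X=\bigcup_jX_j$ stays away from the origin and has finitely many points in each bounded set.

Obtain $\phi_i$ from Lemma 5.2 with $q(\mathbf x)=\frac12\mathbf x^\top A_i^\theta\mathbf x$, $H\equiv H_i^\theta$ on $X$, and $\varepsilon$ small. Then Assumption 2.3 holds with $\mathbf x_*=\mathbf 0$. Start at $\mathbf x_0=\mathbf e$. On $\Omega_j$ we have $\mathbf x_k=\mathbf y_k$ for $k\le k_j$, so (5.4) gives $\mathbb E\|\mathbf x_{k_j}\|\ge2^j$.

On every run, $\|\mathbf x_{k+1}\|\le(1+\kappa\alpha_k)\|\mathbf x_k\|$. Thus $\mathbb E\|\mathbf x_k\|\ge2^{j+1}\exp(-\kappa\ell)$ for $k_j\le k<k_{j+1}$. For these $k$ we also have $\sum_{l<k}\alpha_l\le(j+1)\ell$, and the claim follows. ∎

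COROLLARY 5.6. *Fix $N$, $\kappa$, $\gamma$ and the law of $(S,T)$. Algorithm 2.1 converges a.s. to $\mathbf x_*$ for all dimensions, all problems satisfying Assumptions 2.1 and 2.3, all starting points and all gain sequences if and only if $\Theta\le1$. For a shared sample $S=T$, this condition is*
$$(1+\gamma)\,\frac{b(N-1)}{N-b}\ \ge\ b_*(\kappa):=\frac{(\kappa-1)(\sqrt\kappa-1)^2}{4\sqrt\kappa}.\tag{5.5}$$
*For nested samples $T\subseteq S$, with $b<N$ and $\gamma=0$, it is*
$$\frac{b(N-1)}{N-b}\ \ge\ \frac{(\kappa-1)^2}{4\sqrt{\kappa\,(1+\tau_m(\kappa-1))}}.\tag{5.6}$$

*Proof.* The equivalence follows from Theorems 4.2(i) and 5.4(i). If $S=T$, put $y=(1+\gamma)/\tau$. Then $\Theta\le1$ reads $16\kappa\,y(y+K)\ge K^4$. The positive root of the corresponding equation is $\frac K2\big(\frac{\kappa+1}{2\sqrt\kappa}-1\big)=b_*(\kappa)$. If $T\subseteq S$, then $\rho=\tau_b/\tau_m$, which gives (5.6). ∎

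For example, $b_*(3+2\sqrt2)=1$, $b_*(10^2)\approx200$ and $b_*(10^4)\approx245{,}000$. The right-hand side of (5.6) equals $(\kappa-1)^2/(4\kappa)$ for $m=1$ and increases with $m$. Enlarging the Hessian sample inside a fixed gradient sample can therefore destroy the convergence guarantee.

*Remark* 5.7. The terms in Theorem 5.4 have bounded third derivatives, and the rescaling $s^2\phi_i(\mathbf x/s)$ makes these as small as desired. A Lipschitz condition on the Hessians, with any positive constant, does not change the threshold in Corollary 5.6.

## 6. The method with line search.

Let $S_k=T_k$ and $\gamma=0$. With subsampled derivatives and exact solves, LSOS-FS [8, Algorithm 5.1] replaces $\alpha_k$ by the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ such that
$$\phi_{S_k}(\mathbf x_k+t_k\mathbf d_k)\le\phi_{S_k}(\mathbf x_k)+\eta\,t_k\,\mathbf g_{S_k}(\mathbf x_k)^\top\mathbf d_k+\zeta_k.\tag{6.1}$$
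Here $\beta,\eta\in(0,1)$, and the numbers $\zeta_k\ge0$ are given. Along stochastic gradient directions, Armijo searches of this kind with suitable parameters converge under interpolation even for $b=1$ [19]. Along Newton directions they need not. For large $\kappa$, the next result includes sample sizes far above $b_*(\kappa)$.

THEOREM 6.1. *Let $N\ge3$, $1\le b<N$ and $c_0=\beta(1-\eta)$, and suppose that $\kappa\sqrt{\tau_b}\ge2200/c_0^2$. For every $\{\zeta_k\}$ and $\varepsilon>0$ there are a $C^\infty$ problem in $\mathbb R^2$ satisfying Assumptions 2.1 and 2.3, and a starting point, such that the LSOS-FS error $\|\mathbf x_k-\mathbf x_*\|$ grows geometrically with probability at least $1-\varepsilon$.*

*Proof.* Here $\tau=\tau_b$. Put
$$\Lambda=\min\{b,\kappa/8\},\qquad M=\max\{3,\lceil N/\Lambda\rceil\}\le N,\qquad s=\Lambda M/N\in[1,3].$$
Let $\mathbf u_i=(\cos(\pi i/M),\sin(\pi i/M))^\top$ for $i\le M$, and $\mathbf u_i=\mathbf 0$ otherwise. For $\mathbf y\ne\mathbf 0$ and $\mathbf v=\mathbf y/\|\mathbf y\|$, define new matrices
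$$A_i=\tfrac32(I+\Lambda\mathbf u_i\mathbf u_i^\top),\qquad H(\mathbf y)=\tfrac32\big(I+(\kappa/2-1)\mathbf v\mathbf v^\top\big).$$
Their spectra lie in $(1,\kappa)$. Fix $\mathbf y_0\ne\mathbf 0$. Generate an auxiliary sequence $\{\mathbf y_k\}$ by applying (6.1) to the quadratics $\frac12\mathbf y^\top A_i\mathbf y$, along the directions $\mathbf d=-H(\mathbf y)^{-1}A_S\mathbf y$.

*One step.* Let $\mathbf v'$ be a unit vector orthogonal to $\mathbf v$. Then
$$\mathbf d=-\|\mathbf y\|\Big(\frac{2a}\kappa\mathbf v+q\mathbf v'\Big),\qquad a=1+\frac\Lambda b\sum_{i\in S}(\mathbf u_i^\top\mathbf v)^2,\qquad q=\frac\Lambda b\sum_{i\in S}q_i,$$
where $q_i=(\mathbf u_i^\top\mathbf v)(\mathbf u_i^\top\mathbf v')$. Let $Z=|S\cap\{1,\dots,M\}|$ and $\ell=1+\Lambda Z/b$. Since $A_S\preceq\ell H(\mathbf y)$, every $t\le2(1-\eta)/\ell$ passes the test. The accepted step thus lies in $[c_0/\ell,1]$. Using $2a/\kappa\le1/2$ and $|q|\le\ell$, we obtain
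$$\log\frac{\|\mathbf y+t\mathbf d\|^2}{\|\mathbf y\|^2}\ge\log\Big(\Big(1-\frac{2a}\kappa\Big)^2+\frac{c_0^2q^2}{\ell^2}\Big)\ge-\frac{6a}\kappa+\frac{c_0^2q^2}{2\ell^2}.\tag{6.2}$$

*The drift.* Since $M\ge3$, we have $\sum_i(\mathbf u_i^\top\mathbf v)^2=M/2$, $\sum_iq_i=0$ and $\sum_iq_i^2=M/8$. Therefore
$$\mathbb E\,a=1+\frac s2\le\frac52,\qquad\mathbb E(q^2|Z)=\frac{\Lambda^2}{8b^2}\,\frac{Z(M-Z)}{M-1}.$$
The product $Z(M-Z)$ counts the pairs $i,j\le M$ with $i\in S$ and $j\notin S$. The event $\mathcal A=\{1\in S,\ 2\notin S\}$ has probability $\tau b^2/N$. Also $\mathbb E(Z|\mathcal A)\le1+Mb/N$, so $\mathbb E(\ell|\mathcal A)\le2+s$. Symmetry and Jensen's inequality give
$$\mathbb E\frac{q^2}{\ell^2}=\frac{\tau\Lambda s}8\,\mathbb E(\ell^{-2}|\mathcal A)\ge\frac{\tau\Lambda s}{8(2+s)^2}\ge\frac{\tau\Lambda}{72}.$$
From $b(N-b)\ge N-1$ we get $\tau b\ge\sqrt\tau$. As $\kappa\sqrt\tau\ge8$, it follows that $\tau\Lambda\ge\sqrt\tau$. The right-hand side of (6.2) thus has expectation at least
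$$\frac{c_0^2\sqrt\tau}{144}-\frac{15}\kappa>0,$$
uniformly in $\mathbf y$ and $k$. The increments of $\log\|\mathbf y_k\|$ are bounded. By the strong law for martingales, there are $c_1,c_2>0$ such that the event
$$\Omega=\{\|\mathbf y_k\|\ge c_1\exp(c_2k)\text{ for all }k\}$$
has probability at least $1-\varepsilon$.

*Realization.* Let $X$ consist of all iterates and trial points of runs in $\Omega$. Iteration $k$ contributes finitely many points, each of norm at least $\frac12c_1\exp(c_2k)$. Apply Lemma 5.2 to each quadratic, with Hessians $H(\mathbf y)$ on $X$, leaving a neighborhood of the origin unchanged. Values and gradients on $X$ are preserved. Hence LSOS-FS, started at $\mathbf y_0$, reproduces $\{\mathbf y_k\}$ on $\Omega$. ∎

In this example the gradient estimate is unbiased and Lipschitz continuous, and $t_k\ge c_0/\kappa$ on every run. Theorems 6.2–6.4 and 6.6 of the preprint [8] therefore do not hold as stated, even if interpolation is added. Their argument treats $\phi_{S_k}(\mathbf x_{k+1})$ as an unbiased estimate of $\phi(\mathbf x_{k+1})$, although $\mathbf x_{k+1}$ depends on $S_k$. The revised paper [9] identifies this dependence and changes the algorithm, and Theorem 6.1 does not concern that version.

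## 7. Conclusions.

For predefined step lengths, the worst-case effect of sharing samples between gradient and Hessian is measured by one constant, $\chi$. It gives the sharp bound on the lower limit of the gradient norm under bounded variance. Under interpolation it gives the exact convergence criterion $\chi\,h(\kappa-1)\le1$. For a single shared sample, (5.5) states precisely how damping can be traded for sample size.

Two questions remain open here. Our extremal problems have dimension $N$, and the threshold may be smaller in lower dimension or for special losses. For the line-search method we have proved only a lower bound on the required sample size.
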